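# On the Number of Oracle Rounds Needed to Reach a Stationary Point of a Smooth-Minus-Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for a point with no feasible direction of slope below $-\varepsilon$ when the objective is an $L$-smooth function minus a convex function on $\mathbb R^n$. In each round a method may ask for exact values and one subgradient at each of $Q$ points. Let $T=L\Delta/\varepsilon^2$, where $\Delta$ bounds the initial gap, and suppose that $T$ and $n/\log(2nQT)$ exceed an absolute constant. Without constraints, the optimal number of rounds for deterministic methods is $\Theta(nT/\log(2Q))$, and the lower bound also holds on the nonnegative orthant. A fixed-step version of the greedy feasible descent directions method of Beck and Hallak is therefore within a factor $O(\log n)$ of every deterministic method with polynomially many calls per round. On the orthant, a randomized method with $2n$ calls per round needs only $O(\sqrt n\,T)$ expected rounds, and every randomized method needs $\Omega(T\sqrt{n/\log(2nQT)})$.

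**Key words.** stationary points, feasible descent directions, oracle complexity, parallel methods, lower bounds

**AMS subject classifications.** 90C26, 90C30, 90C60

## 1. Introduction.

### 1.1. Background and problem formulation.

Our subject is the problem

$$(P)\qquad \min\{h(x)\equiv f(x)-g(x): x\in B\},$$

whose data satisfy the following.

**Assumption 1.**

- $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient.
- $g:\mathbb R^n\to\mathbb R$ is convex.
- $B$ is closed and convex. The main cases are $\mathbb R^n$ and $\mathbb R^n_+$.
- A point $x^0\in B$ with $h(x^0)-\inf_B h\le\Delta$ is given.

A point $x\in B$ is *$\varepsilon$-stationary* if $h'(x;d)\ge-\varepsilon\|d\|$ for every feasible direction $d$ at $x$. Throughout, $T=L\Delta/\varepsilon^2$, and we assume $T\ge1$.

The weaker condition of criticality involves only one subgradient of $g$. On $\mathbb R^n$, subgradient steps attain it to accuracy $\varepsilon$ in $O(T)$ iterations, whatever the dimension; see [11]. Stationarity involves all the subgradients.

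*Example* 1.1 (a hidden kink). Let $f(x)=\frac12\|x\|^2$ and $g(x)=|\langle u,x\rangle|$ with $\|u\|=1$. The origin is critical, but $h'(0;u)=-1$. At points orthogonal to $u$ an oracle may return the subgradient $0$, and then $g$ cannot be told apart from the zero function.

For polyhedral $B$, Beck and Hallak [2] proved that stationarity can be tested on a finite set of directions that positively spans the feasible cone, called a PSD set. Their greedy method (GFD) searches along the whole set at each iteration, and their randomized method (RFD) along one random member. Their guarantees are asymptotic. Rates for related line search methods were obtained in [3, 8], and it was shown in [7] that one random direction per iteration enforces stationarity in the limit.

The searches in a GFD iteration can run simultaneously. On $\mathbb R^n$ and $\mathbb R^n_+$, a fixed-step version of GFD makes at most $2n$ evaluations per iteration and stops after $O(nT)$ iterations (Proposition 2.1). We ask how much of the factor $n$ can be removed by using more directions, subgradients, or randomization. To answer, we count *rounds* of $Q$ simultaneous oracle calls. Table 1 lists the results.

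**Table 1.** *Worst-case number of rounds. The lower bounds require $T\ge C$ and $n\ge C\log(2nQT)$ for an absolute constant $C$, and on $\mathbb R^n_+$ a suitable starting point.*

| Methods | $B$ | Lower bound | Upper bound |
|---|---|---|---|
| deterministic | $\mathbb R^n$ | $\Omega(nT/\log(2Q))$, Theorem 4.1 | $O(T\lceil n/\log(2Q)\rceil)$, Theorem 3.1 |
| deterministic | $\mathbb R^n_+$ | $\Omega(nT/\log(2Q))$, Theorem 4.1 | $O(nT)$ for $Q\ge 2n$, Proposition 2.1 |
| randomized | $\mathbb R^n_+$ | $\Omega(T\sqrt{n/\log(2nQT)})$, Theorem 4.2 | expected $O(\sqrt n\,T)$ for $Q\ge2n$, Theorem 3.2 |

In both lower bounds $f$ is a known convex quadratic. The bounds apply even to methods that only need to come within a small constant times $\sqrt{\Delta/L}$ of an $\varepsilon$-stationary point.

The closest lower bounds that we know for this class come from its smooth members. These require $\Omega(T)$ calls [4], already in dimension seven [19], and $\Omega(T)$ rounds of polynomially many calls in high dimension [18]. Since gradient descent matches these bounds, smooth instances cannot produce a factor that grows with $n$. Such factors are known for deterministic derivative-free methods on smooth functions [15]. They are also known for Goldstein stationarity of general Lipschitz functions, where the deterministic cost is exponential [5, 12]. For smooth direct search, the $O(nT)$ iteration bound follows from [17], and [6] shows that no other positive spanning set improves the order of the resulting evaluation bound.

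A combinatorial precedent is the work of Karp, Upfal, and Wigderson [10], who separated deterministic from randomized parallel search for a maximal independent set. We borrow their random prefix technique in section 3.3 and their idea of revealing one layer of an instance per round in section 4.3.

**Paper layout.** Section 2 sets up the model and analyzes the fixed-step GFD method. Section 3 develops a scanning procedure and derives the other two upper bounds from it. Section 4 shows how to chain $\Theta(T)$ local obstacles and then constructs one obstacle for deterministic methods and one for randomized methods.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\mathcal B(z,r)$ is a closed ball. We write $e_i$ for the coordinate vectors, $e$ for their sum, and $[n]=\{1,\dots,n\}$. We set $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$, componentwise for vectors. The vector $v_F$ agrees with $v$ on $F$ and vanishes elsewhere. All implied constants are absolute, and we make no attempt to optimize them.

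## 2. Rounds and approximate stationarity.

### 2.1. The oracle model.

**Definition 2.1** (instance). *An* instance *consists of functions $f,g$ satisfying Assumption 1 and an oracle that, at any $x\in\mathbb R^n$, returns $f(x)$, $\nabla f(x)$, $g(x)$, and one member of $\partial g(x)$.*

**Definition 2.2** ($Q$-method). *A* $Q$-method *knows $B,x^0,L,\Delta,\varepsilon$. In each round it calls the oracle at up to $Q$ points of $\mathbb R^n$, chosen from the answers of the earlier rounds and, if it is randomized, from a random seed. It ends by outputting a point.*

*Remark* 2.1 (scope). Arithmetic is exact, and calls outside $B$ are allowed. The choice of subgradient is part of the instance. The oracle supplies neither whole subdifferentials nor the exact line searches of [2], so our comparison is with the fixed-step method below.

### 2.2. Coordinate PSD sets.

Let $S(x)=\nabla f(x)-\partial g(x)$. Then $h'(x;d)=\min_{v\in S(x)}\langle v,d\rangle$. The descent lemma and the subgradient inequality give

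$$h(z)\le h(x)+\langle v,z-x\rangle+\tfrac L2\|z-x\|^2\qquad\text{for all } z\in\mathbb R^n,\ v\in S(x).\tag{2.1}$$

Until the end of section 3, $B$ is $\mathbb R^n$ or $\mathbb R^n_+$. Let $V_x$ be the PSD set consisting of those vectors $\pm e_i$ that are feasible at $x$. Define

$$\beta(v,V)=\Big(\sum_{d\in V}\langle v,d\rangle_-^2\Big)^{1/2},\qquad r(x,\tau,d)=\frac{h(x)-h(x+\tau d)}{\tau}.$$

The next lemma is a quantitative form of [2, Theorem 3.1] for these sets.

**Lemma 2.1.** *If $x\in B$ and $\beta(v,V_x)\le\varepsilon$ for all $v\in S(x)$, then $x$ is $\varepsilon$-stationary.*

*Proof.* A feasible $d$ is a combination of the vectors $\operatorname{sign}(d_i)e_i\in V_x$ with coefficients $|d_i|$. The Cauchy–Schwarz inequality gives $\langle v,d\rangle\ge-\beta(v,V_x)\|d\|$. ∎

The *fixed-step GFD method* uses $\theta=\varepsilon/(L\sqrt{2n})$. For each $d\in V_x$, let $t_d\in(0,\theta]$ be the shortest positive step that makes the moving coordinate a multiple of $\theta$. The method takes the step with the largest quotient $r(x,t_d,d)$ if this quotient exceeds $L\theta/2$, and stops otherwise. Its analysis is the usual one for direct search [17].

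**Proposition 2.1.** *The fixed-step GFD method finds an $\varepsilon$-stationary point within $4nT+n+2$ rounds of at most $2n$ calls.*

*Proof.* Apart from the first step in each coordinate, every step has length $\theta$ and decreases $h$ by at least $\varepsilon^2/(4nL)$. At termination, (2.1) gives $-\langle v,d\rangle\le L\theta$ for all $v\in S(x)$ and $d\in V_x$. Lemma 2.1 applies. ∎

## 3. Scanning methods.

### 3.1. The scanning procedure.

The greedy method reexamines every direction after every step. This can be avoided by making each step much shorter than the previous one, in the spirit of lexicographic differentiation [14]. A direction that has failed once then never needs another test. Set

$$\alpha=\frac\varepsilon3,\qquad \eta=\frac1{12\sqrt n},\qquad \omega_s=\frac{\alpha^2}{\sqrt{2ns}}\quad(s\in[2n]).$$

---

**Algorithm 1** Procedure Scan.

**Input.** $z\in B$, $0<\tau_0\le\alpha\eta/L$, and $A_0\subseteq V_z$, with $A_0\subseteq\{e_1,\dots,e_n\}$ if $B=\mathbb R^n_+$, such that

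$$\sum_{d\in V_z\setminus A_0}r(z,\tau_0,d)_+^2\le\alpha^2.\tag{3.1}$$

**Initialization.** $p=z$, $\tau=\eta\tau_0$, $A=A_0$, and $a_d=0$ for $d\in A_0$.

**General step.** Repeat while $A\ne\emptyset$ and $\sum_{d\in A_0} a_d^2<\alpha^2$.

Step 1. Put $b_d=(a_d^2+\omega_{|A|})^{1/2}$. Say that $d\in A$ *passes* if $r(p,\tau,d)\ge b_d$ and *fails* otherwise.

Step 2. Perform one of two operations:

- *move:* for one passing $d$, set $p\leftarrow p+\tau d$ and $a_d\leftarrow b_d$;
- *discard:* remove a nonempty set of failing directions from $A$.

Step 3. Set $\tau\leftarrow\eta\tau$.

---

Only the directions used in Step 2 have to be tested. Each move increases $\sum a_d^2$ by at least $\alpha^2/(2n)$, so there are at most $2n$ moves. There are also at most $2n$ discards.

**Lemma 3.1.** *However the operations are chosen, the final point satisfies $p\in B$, $h(p)\le h(z)$, and $\|p-z\|\le\tau_0$. Moreover,*

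(a) *if the procedure ends with $A=\emptyset$, then $p$ is $\varepsilon$-stationary;*

(b) *otherwise, $\beta(v,A_0)\ge\alpha/2$ for all $v\in S(p)$.*

*Proof.* The first assertions are immediate. Let operation $j\ge1$ lead from $p_j$ to $p_{j+1}$ with stepsize $\tau_j=\eta^j\tau_0$. Regard the tests in (3.1) as operation $0$, with $p_0=p_1=z$. Fix $v\in S(p)$, and put $\beta=\beta(v,A_0)$ and $\gamma=2\eta(\beta+\alpha)$. Note that $\sqrt{2n}\,\gamma\le(\beta+\alpha)/4$.

The vector $p-p_{j+1}$ is a nonnegative combination of members of $A_0$ with total weight at most $2\eta\tau_j$. Hence $\langle v,p_{j+1}-p\rangle\le2\eta\beta\tau_j$. Since $h(p)\le h(p_{j+1})$, inequality (2.1) at $p$ gives, for every unit vector $d'$,

$$h(p_{j+1}+\tau_jd')\le h(p_{j+1})+\tau_j\langle v,d'\rangle+2\eta\beta\tau_j+2L\tau_j^2\le h(p_{j+1})+\tau_j(\langle v,d'\rangle+\gamma).$$

If operation $j$ is not a move, we take $d'=d$ and obtain

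$$-\langle v,d\rangle\le r(p_j,\tau_j,d)+\gamma.\tag{3.2}$$

If operation $j$ is the last move along $d$, we take $d'=-d$ and obtain

$$-\langle v,d\rangle\ge a_d-\gamma.\tag{3.3}$$

(a) Here $\sum a_d^2<\alpha^2$. The thresholds $b_d$ at which the directions were discarded therefore satisfy

$$\sum_{d\in A_0}b_d^2\le\alpha^2+\sum_{s=1}^{2n}\omega_s\le3\alpha^2.$$

Any $d\in V_p\setminus V_z$ is opposite to the direction of some move, so $\langle v,d\rangle_-\le\gamma$ by (3.3). Together with (3.1) and (3.2), this shows that $\beta'=\beta(v,V_z\cup V_p)$ satisfies $\beta'\le2\alpha+(\beta'+\alpha)/4$. Thus $\beta'\le3\alpha=\varepsilon$, and Lemma 2.1 applies.

(b) Here $\sum a_d^2\ge\alpha^2$, so (3.3) gives $\alpha\le\beta+(\beta+\alpha)/4$. Hence $\beta\ge3\alpha/5$. ∎

### 3.2. The deterministic scanning method.

**Theorem 3.1.** *Let $B=\mathbb R^n$. For every $Q\ge1$, some deterministic $Q$-method finds an $\varepsilon$-stationary point in $O(T\lceil n/\log(2Q)\rceil)$ rounds.*

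*Proof.* Run Scan from the current iterate with $A_0=\{\pm e_1,\dots,\pm e_n\}$ and $\tau_0=\alpha\eta/L$. Always test the first member of $A$, and move along it or discard it according to the result. If $A$ becomes empty, output $p$. Otherwise, take the vector $v\in S(p)$ supplied by the oracle and continue from $p-v/L$. By Lemma 3.1(b) and (2.1), this decreases $h$ by at least $\alpha^2/(8L)$. Hence there are at most $72T+1$ scans.

A scan makes at most $4n$ tests. Given its input, each test point depends only on which of the earlier tests passed. The next $\ell$ tests therefore involve at most $2^\ell-1$ possible points. Calling the oracle at all of them completes $\lfloor\log_2(Q+1)\rfloor$ tests in one round. ∎

### 3.3. The randomized scanning method.

Let now $B=\mathbb R^n_+$. We carry out Scan in *phases*, following the random prefix technique of [10]. With $s=|A|$ and $t=\lceil\sqrt s\,\rceil$, draw $d_1,\dots,d_t$ independently and uniformly from $A$. In one round, evaluate $h$ at the $t$ points that successive moves along these directions would reach. Perform the moves until one fails or the procedure ends. If one fails, use a second round to test all of $A$ at the current point, and discard every failing direction.

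**Lemma 3.2.** *This implementation of Scan takes $O(\sqrt n)$ expected rounds of at most $n$ calls.*

*Proof.* Call a phase *bad* if it ends by discarding fewer than $\sqrt s/4$ directions. Given $d_1,\dots,d_{j-1}$, the probability that $d_j$ triggers such a discard is at most $1/(4\sqrt s)$. Since $t\le2\sqrt s$, a phase is bad with conditional probability at most $1/2$.

Any other phase ends the procedure, or increases $\sum a_d^2$ by $t\omega_s\ge\alpha^2/\sqrt{2n}$, or decreases $\sqrt{|A|}$ by at least $1/8$. There are at most $\sqrt{2n}+8\sqrt n+1$ such phases. ∎

To prevent jamming, the method keeps its iterates on a grid. Its parameters are

$$\kappa=\frac{\alpha}{8\sqrt n},\qquad\theta=\frac\kappa L,\qquad\rho=\eta\theta,\qquad\tau_0=\frac{\rho}{70n^2}.$$

---

**Algorithm 2** Randomized Scanning Method.

**Initialization.** Obtain $x$ by rounding each coordinate of $x^0$ at random, without bias, to an adjacent multiple of $\theta$.

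**General step.**

Step 1. Let $F=\{i:x_i>0\}$. Draw $\xi_i$ independently and uniformly from $[-\rho,\rho]$ for $i\in F$, and set $\xi_i=0$ otherwise. Let $z$ be whichever of $x\pm\xi$ has the smaller value of $h$, and obtain $v\in S(z)$.

Step 2. If $\|v_F\|\ge\alpha/2$, set $p=z$ and go to Step 4.

Step 3. Test (3.1) with $A_0=\{e_i:i\notin F\}$. If it is violated, return to Step 1. Otherwise run Scan. If Scan ends with $A=\emptyset$, output $p$; if not, obtain $v\in S(p)$.

Step 4. Replace $x$ by a point of $\theta\mathbb Z^n_+$ nearest to $p-v/L$.

---

**Lemma 3.3.** *Given $x$, the probability that the general step returns from Step 3 to Step 1 is at most $1/2$.*

*Proof.* Fix $i\in F$ and all entries of $\xi$ except $\xi_i$. The function

$$\varphi(t)=h(x+\xi+(t-\xi_i)e_i)-Lt^2/2$$

is concave and does not depend on $\xi_i$. For each integer $j$ with $|j\kappa|\le\alpha$, let $t_j=\sup\{t:\varphi'(t;1)>j\kappa\}\in[-\infty,\infty]$. There are at most $17\sqrt n$ such numbers. The probability that $\xi_i$ is within $\tau_0$ of one of them is at most $17\sqrt n\,\tau_0/\rho$. By a union bound, with probability at least $1/2$ this happens for no $i\in F$ and for neither of $\pm\xi$.

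Assume this event, and suppose that Step 3 is reached with, say, $z=x+\xi$. By (2.1), $v_i-L\xi_i$ is a supergradient of $\varphi$ at $\xi_i$, and its absolute value is at most $\alpha/2+\kappa$. No $t_j$ lies in $[\xi_i-\tau_0,\xi_i+\tau_0]$, so all slopes of $\varphi$ on this interval are within $\kappa$ of $v_i-L\xi_i$. It follows that $r(z,\tau_0,\pm e_i)\le\mp v_i+\kappa$. The square root of the sum in (3.1) is then at most $\|v_F\|+\sqrt{2n}\,\kappa<\alpha$. ∎

**Lemma 3.4.** *Step 4 decreases $h(x)$ by at least $\alpha\theta/32$. If it follows a scan, it decreases $h(x)$ by at least $\sqrt n\,\alpha\theta/32$.*

*Proof.* We have $\|p-x\|_\infty\le\rho$. Averaging (2.1) over $x\pm\xi$ gives $h(p)\le h(z)\le h(x)+Ln\rho^2/2$. The new point $x^+$ satisfies

$$h(x^+)\le h(p)+\sum_i\min_{t\in\theta\mathbb Z_+}m_i(t),\qquad m_i(t)=v_i(t-p_i)+\tfrac L2(t-p_i)^2.$$

Call $i$ *large* if $v_i\le-2\kappa$, or if $v_i\ge2\kappa$ and $i\in F$. For any other index, $m_i(x_i)\le2\kappa\rho+L\rho^2/2$. These indices and the passage from $x$ to $p$ together cost at most $3n\kappa\rho=\alpha\theta/32$.

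A displacement from $p_i$ of length $l\le|v_i|/L$ against the sign of $v_i$ gives $m_i\le-l|v_i|/2$. For a large index, the grid point $x_i-\theta\operatorname{sign}(v_i)$ therefore gives $m_i\le-\theta|v_i|/4$. If $v_i\le-2\kappa$, the largest grid point not exceeding $p_i+|v_i|/L$ gives $m_i\le-v_i^2/(4L)$.

The entries with $|v_i|<2\kappa$ form a vector of norm at most $\alpha/4$. After Step 2, the large entries thus have norm at least $\alpha/4$, and they gain at least $\alpha\theta/16$. After a scan, Lemma 3.1(b) shows that the negative large entries have norm at least $\alpha/4$. They gain at least $\alpha^2/(64L)=\sqrt n\,\alpha\theta/8$. ∎

**Theorem 3.2.** *Let $B=\mathbb R^n_+$. Algorithm 2 stops after $O(\sqrt n\,T)$ expected rounds of at most $2n$ calls, and its output is always $\varepsilon$-stationary.*

*Proof.* Correctness follows from Lemma 3.1(a). Let $\Delta'$ be the gap after the initial rounding. By (2.1), $\mathbb E\Delta'\le\Delta+Ln\theta^2/2\le2\Delta$. By Lemma 3.4, Step 4 is executed $O(\sqrt n\,L\Delta'/\varepsilon^2)$ times, and there are $O(1+L\Delta'/\varepsilon^2)$ scans. Apart from its scan, a general step uses at most two rounds. Lemmas 3.2 and 3.3 complete the proof. ∎

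*Remark* 3.1 (the role of the constraints). On $\mathbb R^n$, a random perturbation almost surely lands where $g$ is differentiable, and there a single subgradient decides stationarity. On the boundary of the orthant this argument fails, because perturbing the zero coordinates changes the feasible cone. Theorem 4.2 shows that the resulting cost is unavoidable.

## 4. Lower bounds.

### 4.1. Preliminaries.

We work at a normalized scale, with $\Lambda=10^{14}$ and $\varepsilon_0=10^{-7}$. Points of $\mathbb R^n$ are written $(x,y)\in\mathbb R^m\times\mathbb R^N$, where $N=0$ is allowed. Let $f=\frac{3\Lambda}2\|\cdot\|^2$, and call a function $\varphi$ a *piece* if $f-\varphi$ is convex.

A minimum $h$ of finitely many pieces is a piece, so $g=f-h$ is convex. If $\varphi$ attains the minimum at a point, we call it *active* there. At such a point $\partial(f-\varphi)\subseteq\partial g$, and $\varepsilon_0$-stationarity for $h$ implies $\varepsilon_0$-stationarity for $\varphi$.

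The hard functions consist of $M+1$ wells of increasing depth. Each well but the last contains an obstacle, called a lock, whose exits lead through channels to the next well.

#### 4.1.1. Channels.

The wells are arranged on many scales, which keeps the required dimension logarithmic. A related use of nested scales, for smooth functions, appears in [19].

Let $M$ be a power of $100^2$. For $k\in[M]$, let $j(k)$ be the largest $j$ such that $100^{2j}$ divides $k$, and put $R_k=100^{j(k)+1}$. Write $\lfloor k\rfloor_j$ for the largest multiple of $100^{2j}$ not exceeding $k$. Given vectors $\zeta_k\in\mathcal B(0,1)\subset\mathbb R^m$, define centers and levels by $z_0=0$, $c_0=0$, and

$$z_k=z_{\lfloor k\rfloor_{j(k)+1}}+R_k\zeta_k,\qquad c_k=c_{k-1}-\|z_k-z_{k-1}\|-5.$$

The centers with indices $\lfloor k\rfloor_l$ and $\lfloor k\rfloor_{l+1}$ are at distance at most $100^{l+1}$. Hence

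$$\|z_k-z_{\lfloor k\rfloor_j}\|\le1.02\cdot100^j,\qquad\|z_k\|\le102\sqrt M.\tag{4.1}$$

Since $\lfloor k-1\rfloor_{j(k)+1}=\lfloor k\rfloor_{j(k)+1}$, we get $\|z_k-z_{k-1}\|\le2.02R_k$ and $c_{k-1}-c_k\le4R_k$. Every index $i\in(\lfloor k\rfloor_j,k]$ has $j(i)<j$, and at most $100^{2(j-l)}$ of them have $j(i)=l$. Summing over $l$, and arguing likewise for $i\in[M]$, gives

$$c_{\lfloor k\rfloor_j}-c_k\le500\cdot100^{2j},\qquad c_M\ge-500M.\tag{4.2}$$

Let $\Omega=\mathcal B(0,\frac12)\subset\mathbb R^m$. For $k\in[M]$ and $u\in\Omega$, define the *channel*

$$\Gamma_{k,u}=\operatorname{conv}\big(\{z_{k-1}+u\}\cup\mathcal B(z_k,R_k/30)\big).$$

Let $H(w)=\frac12\|w\|^2$ for $\|w\|\le1$ and $H(w)=\|w\|-\frac12$ otherwise. Given nonempty finite *exit sets* $U_0,\dots,U_{M-1}\subset\Omega$, the wells are $W_0=H$ and

$$W_k(x)=c_k+H(x-z_k)+\Lambda\min_{u\in U_{k-1}}\operatorname{dist}(x,\Gamma_{k,u})^2.$$

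**Definition 4.1** (avoidance). *Let $a=z_{k-1}+u$. A point $x$* avoids *$\Gamma_{k,u}$ if $\|x-a\|\ge\frac18$ and $\operatorname{dist}(x,\Gamma_{k,u})\ge\|x-a\|/100$.*

**Lemma 4.1.** *Let $k\in[M]$ and $x\in\mathbb R^m$.*

(a) *If $x$ avoids $\Gamma_{k,u}$ for all $u\in U_{k-1}$, then $W_k(x)\ge\min_{i<k}W_i(x)$.*

(b) *Fix $\zeta_1,\dots,\zeta_{k-1}$. If $u\in\Omega$ and $\zeta_k\in\mathcal B(0,1)$ are independent and uniform, then $x$ fails to avoid $\Gamma_{k,u}$ with probability at most $10\cdot4^{-m}$.*

*Proof.* (a) Let $t=\max\{1,\|x-z_{k-1}\|\}$. Choose an integer $j\ge0$ with $t\le100^j\le100t$, and let $i=\lfloor k-1\rfloor_j$. By (4.1), $\|x-z_i\|\le3\cdot100^j$. If $i\ne0$, this is at most $R_i/30$, so the distance term in $W_i(x)$ vanishes. By (4.2),

$$W_i(x)\le c_i+3\cdot100^j\le c_{k-1}+6\cdot10^6\,t^2.$$

On the other hand, $c_k+H(x-z_k)\ge c_{k-1}-5.5-\|x-z_{k-1}\|\ge c_{k-1}-7t^2$. Avoidance gives $t\le8\|x-a\|$, and so $\operatorname{dist}(x,\Gamma_{k,u})\ge t/800$. The claim follows because $\Lambda/800^2>6\cdot10^6+7$.

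(b) The event $\|x-a\|<\frac18$ has probability at most $4^{-m}$. Fix $u$ outside this event, write $R=R_k$, and suppose that $x$ does not avoid the channel. Then for some $t\in[0,1]$,

$$\|x-a-t(z_k-a)\|\le tR/30+\|x-a\|/100.$$

Since $\|z_k-a\|\le2.1R$, this gives $\|x-a\|\le3tR$, and in particular $t>0$. Dividing by $t$ shows that $z_k$ is within $R/8$ of the line through $a$ and $x$. The points of a ball of radius $R$ that are this close to a given line are covered by nine balls of radius $R/4$. This event therefore has probability at most $9\cdot4^{-m}$. ∎

#### 4.1.2. Locks.

Fix a function $\chi_0:\mathbb R^N\to\mathbb R$ such that $\chi_0-5\|\cdot\|^2$ is concave, $\chi_0\ge0$ on $\mathbb R^N_+$, and $\chi_0(0)\le1$. If $N=0$, take $\chi_0=0$.

**Definition 4.2** (lock). *Let $\Phi(w,y)$ be a minimum of finitely many functions $\chi(y)-\langle u,w\rangle$, with $u\in\Omega$ and $\chi-5\|\cdot\|^2$ concave. It is a* lock with exit set $U$ *if the following hold.*

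(L1) *$\Phi(w,y)\ge\chi_0(y)-\frac32-\frac12\|w\|$ everywhere.*

(L2) *$\Phi(w,y)<\chi_0(y)+1$ whenever $\|w\|\le\varepsilon_0$ and $y$ is $\varepsilon_0$-stationary for $\chi_0$ on $\mathbb R^N_+$.*

(L3) *Every $\varepsilon_0$-stationary point of $\frac12\|w\|^2+\Phi(w,y)$ on $\mathbb R^m\times\mathbb R^N_+$ has $\operatorname{dist}(w,U)\le\varepsilon_0$.*

Given locks $\Phi_k$ with exit sets $U_k$, define

$$\begin{aligned}P_k(x,y)&=W_k(x)+\chi_0(y),\\ G_k(x,y)&=W_k(x)+2(\|x-z_k\|-1)_+^2-1+\Phi_k(x-z_k,y),\\ h&=\min\{P_0,G_0,P_1,G_1,\dots,G_{M-1},P_M\}.\end{aligned}\tag{4.3}$$

**Lemma 4.2.** *Let $B=X\times\mathbb R^N_+$, where $X$ is closed and convex and contains $\mathcal B(0,103\sqrt M)$.*

(a) *All $P_k$ and $G_k$ are pieces, and $h(0,0)-\inf_Bh\le505M$.*

(b) *Every $\varepsilon_0$-stationary point of $h$ on $B$ satisfies $\|x-z_M\|\le\varepsilon_0$.*

(c) *Suppose that $x$ avoids $\Gamma_{k,u}$ for all $u\in U_{k-1}$. Then for every $y\in\mathbb R^N$, the values $P_k(x,y)$ and, if $k<M$, $G_k(x,y)$ are at least $\min_{i<k}P_i(x,y)$.*

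*Proof.* Write $w=x-z_k$. By (L1),

$$G_k\ge P_k-4\ \text{ everywhere},\qquad G_k\ge P_k\ \text{ if }\|w\|\ge3.\tag{4.4}$$

(a) The function $H$ has a $1$-Lipschitz gradient, and the squared distance to a closed convex set has a $2$-Lipschitz gradient. This proves the first claim. The second follows from (4.2), (4.4), and $P_0(0,0)\le1$.

(b) Let $(x,y)$ be $\varepsilon_0$-stationary. Suppose first that $P_k$ is active. In the feasible direction $(-w,0)$, the distance terms have nonpositive derivatives, and $H$ has derivative $-\|w\|\min\{1,\|w\|\}$. Hence $\|w\|\le\varepsilon_0$. Also, $y$ is $\varepsilon_0$-stationary for $\chi_0$. If $k<M$, then (L2) gives $G_k<P_k$, a contradiction. So $k=M$, as required.

Suppose next that $G_k$ is active, and select active terms in $W_k$ and $\Phi_k$. The resulting function is convex in $w$. On the unit ball it equals $\frac12\|w-u\|^2$ plus a term independent of $w$, for some $u\in\Omega$. By convexity, it decreases from $w$ toward $u$ at a rate of at least $\min\{\|w-u\|,\frac12\}$. This direction is feasible, so $\|w-u\|\le\varepsilon_0$ and $\|w\|<1$.

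Thus $x$ is interior to $X$, and near $(x,y)$ we have $G_k=c_k-1+\frac12\|w\|^2+\Phi_k$. By (L3), $x$ is within $\varepsilon_0$ of $z_k+U_k$. Since $\Lambda\varepsilon_0^2=1$,

$$P_{k+1}(x,y)\le c_{k+1}+\|x-z_{k+1}\|+1+\chi_0(y)<c_k-3+\chi_0(y)\le G_k(x,y),$$

where the last inequality uses (L1). This contradicts the activity of $G_k$.

(c) Since $x$ lies outside the channels, $\|w\|>R_k/30>3$. Apply Lemma 4.1(a) and (4.4). ∎

#### 4.1.3. Scaling.

Given $L,\Delta,\varepsilon$, let $r_0=3\Lambda\varepsilon/(L\varepsilon_0)$, and replace $h$ by

$$\frac{\varepsilon r_0}{\varepsilon_0}\,h\Big(\frac{\cdot-x^0}{r_0}\Big).$$

The smooth part becomes $\frac L2\|\cdot-x^0\|^2$, and $\varepsilon_0$-stationarity becomes $\varepsilon$-stationarity. The gap is at most $\Delta$ provided that $M\le\varepsilon_0^2T/(1515\Lambda)$. For large $T$ we take the largest power of $100^2$ with this property. Then $M\le T$, $M=\Theta(T)$, and $r_0\sqrt M=\Theta(\sqrt{\Delta/L})$.

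Finally, $R_M=100\sqrt M$. By Lemma 4.2(b), a point whose $x$-block avoids a channel $\Gamma_{M,u}$ is at distance at least $3\sqrt M$ from every $\varepsilon_0$-stationary point. In both proofs below it therefore suffices to make the output avoid such a channel.

### 4.2. Deterministic methods.

We use a resisting oracle [13]. Suppose that a convex function has been assigned the values $\gamma_i$ at the points $w_i$. The vectors of $\Omega$ that can still be subgradients at $w_i$ form the *cell*

$$\Omega_i=\{u\in\Omega:\langle u,w_i\rangle-\gamma_i\ge\langle u,w_l\rangle-\gamma_l\ \text{ for all } l\}.$$

The oracle will keep every cell large, so that the method learns the whole subdifferential at no point. Cells of prescribed volume are obtained by the variational argument of Aurenhammer, Hoffmann, and Aronov [1]. We also use Grünbaum's theorem [9]: a closed half-space containing the centroid of a convex body contains at least a fraction $\exp(-1)>1/3$ of its volume. Let $\mu$ be the uniform probability measure on $\Omega$.

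**Lemma 4.3.** *One can answer $K$ rounds of at most $Q$ queries $w_i\in\mathbb R^m$ with pairs $(\gamma_i,v_i)$ so that the following holds afterward. For every measurable $E\subseteq\Omega$ with $\mu(E)<\frac12(6Q)^{-K}$, there are a nonempty finite set $U\subseteq\Omega\setminus E$ and a function*

$$\hat g(w)=\max_{u\in U}\{\langle u,w\rangle-b_u\}$$

*such that $\hat g(0)=0$, $\hat g(w_i)=\gamma_i$, and $v_i\in\partial\hat g(w_i)$ for all $i$.*

*Proof.* Start with $w_0=v_0=0$ and $\gamma_0=0$. Repeated queries receive their old answers, so we may assume that the $w_i$ are distinct. Put $\mu_t=\frac12(6Q)^{-t}$. We maintain the following property after round $t$:

$$\mu(\Omega_i\cap\Pi)\ge\mu_t\quad\text{for every } i\text{ and every closed half-space }\Pi\ni v_i.\tag{4.5}$$

It holds for $t=0$. Let $I$ index the new queries of round $t+1$, and put $\nu=\mu_t/(2Q)$. Keeping the old values fixed, choose $(\gamma_i)_{i\in I}$ to minimize

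$$\Psi=\int_\Omega\max_l\{\langle u,w_l\rangle-\gamma_l\}\,d\mu(u)+\nu\sum_{i\in I}\gamma_i,$$

where $l$ ranges over old and new indices. Up to an additive constant, the integral is at least $\max_{i\in I}(\gamma_i)_-$. Since $\nu|I|\le\frac14$, the function $\Psi$ is coercive, and a minimizer exists.

Ties in the maximum occur on a null set, so $\Psi$ is differentiable, with $\partial\Psi/\partial\gamma_i=\nu-\mu(\Omega_i)$. Every new cell thus has measure $\nu$. Let $v_i$ be its centroid. Grünbaum's theorem gives (4.5) for the new cells, since $\nu/3=\mu_{t+1}$. An old cell loses measure at most $Q\nu=\mu_t/2$, so (4.5) holds for it as well.

Now let $E$ be given. We claim that $v_i\in\operatorname{conv}(\Omega_i\setminus E)$. Otherwise, some open half-space with $v_i$ on its boundary would meet $\Omega_i$ only inside $E$, and (4.5) would give $\mu(E)\ge\mu_K$.

For each $i$, choose finitely many points of $\Omega_i\setminus E$ whose convex hull contains $v_i$. Let $U$ consist of all the chosen points, and set $b_u=\max_l\{\langle u,w_l\rangle-\gamma_l\}$. Then $\langle u,w_i\rangle-b_u\le\gamma_i$, with equality if $u\in\Omega_i$. Hence $\hat g(w_i)=\gamma_i$ and $U\cap\Omega_i\subseteq\partial\hat g(w_i)$, which completes the proof. ∎

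**Theorem 4.1** (deterministic lower bound). *There are absolute constants $c,C>0$ with the following property. Let $T\ge C$ and $n\ge C\log(2QT)$, and let $B$ be a closed convex set containing $\mathcal B(x^0,C\sqrt{\Delta/L})$. For every deterministic $Q$-method that uses at most*

$$\frac{c\,nT}{\log(2Q)}$$

*rounds, there is an instance with $f=\frac L2\|\cdot-x^0\|^2$ on which the output is at distance at least $c\sqrt{\Delta/L}$ from every $\varepsilon$-stationary point.*

*Proof.* Work at the normalized scale with $m=n$ and $N=0$. Let $K=\lfloor(n-1)/\log_2(6Q)\rfloor\ge1$, so that $\frac12(6Q)^{-K}\ge2^{-n}$. We may assume that the method uses $MK$ rounds, which we divide into stages $k=0,\dots,M-1$ of $K$ rounds each. The queries and the output comprise at most $2nQT$ points.

At the start of stage $k$, the functions $P_0,G_0,\dots,G_{k-1},P_k$ have been fixed. For each query $x$ of the stage, pass $x-z_k$ to a copy of the oracle of Lemma 4.3 started for this stage. Treat its answer as the value and a subgradient of a function $\hat g_k=-\Phi_k$, to be chosen later. This determines $G_k(x)$ and a subgradient of $f-G_k$ at $x$. Answer the method according to a function that attains $\min\{P_0,G_0,\dots,P_k,G_k\}$ at $x$. Repeated queries receive their old answers.

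At the end of the stage, consider all points queried so far, together with the output if $k=M-1$. Let $E$ be the set of $u\in\Omega$ for which one of these points fails to avoid $\Gamma_{k+1,u}$. By Lemma 4.1(b) and Fubini's theorem, we can choose $\zeta_{k+1}$ so that

$$\mu(E)\le20nQT\cdot4^{-n}<2^{-n}.$$

Take $U_k$ and $\hat g_k$ from Lemma 4.3. This fixes $G_k$ and $P_{k+1}$.

The function $\Phi_k=-\hat g_k$ is a lock with exit set $U_k$. Indeed, (L1) and (L2) follow from $|\hat g_k(w)|\le\frac12\|w\|$. Property (L3) holds because each term of $\frac12\|w\|^2-\hat g_k(w)$ has gradient $w-u$ for some $u\in U_k$.

Let $h$ be given by (4.3). Every query avoids all channels built after it. By Lemma 4.2(c), the function used to answer the query is therefore active in $h$, so all answers are valid for $h$. At other points the oracle may return any subgradient. The output avoids $\Gamma_{M,u}$ for $u\in U_{M-1}$, and section 4.1.3 gives the conclusion. ∎

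### 4.3. Randomized methods.

The second lock places its exit on faces of the orthant that are hard to find. It has $K$ layers, of which one is revealed per round, as in [10]. Each layer is a random family of sets with a sharp threshold, as in Talagrand's random monotone formulas [16].

Let $\lambda=\log(2nQT)$, and assume $n\ge C\lambda$. Set $N=\lfloor n/2\rfloor$, $m=n-N$, $\sigma=N^{-1/2}$, and

$$K=\Big\lfloor\sqrt{\tfrac N{2000\lambda}}\Big\rfloor,\qquad\ell=\Big\lfloor\tfrac N{10K}\Big\rfloor,\qquad s_j=\Big\lceil\tfrac N{10}\Big\rceil+j\ell,\qquad\pi_j=\Big(1-\tfrac{s_j}N\Big)^\ell.$$

For large $C$ we have $K\ge1$, $s_K\le N/3$, and $\ell^2/N\ge5\lambda$. For $j\in[K]$, let $\mathcal F_j$ consist of $\lceil2N/\pi_{j-1}\rceil$ independent random sets, each formed by $\ell$ independent uniform draws from $[N]$.

Call the families *rich* if, for every $j\in[K]$, every set of at most $s_{j-1}$ indices is disjoint from some member of $\mathcal F_j$. Call $y\in\mathbb R^N$ *typical* for $\mathcal F_j$ if every member of $\mathcal F_j$ contains the index of one of the $s_j$ largest entries of $y$, with ties broken by index.

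**Lemma 4.4.** *The families fail to be rich with probability at most $K\exp(-N)$. A fixed $y$ fails to be typical for $\mathcal F_j$ with probability at most $3N\exp(-5\lambda)$.*

*Proof.* A fixed set of at most $s_{j-1}$ indices meets all members of $\mathcal F_j$ with probability at most $\exp(-2N)$. There are at most $2^N$ such sets, which gives the first claim. For the second, a union bound over $\mathcal F_j$ gives $3N\pi_j/\pi_{j-1}\le3N(1-\ell/N)^\ell\le3N\exp(-5\lambda)$. ∎

For $j\in[K]$, define

$$\delta_j(y)=\min_{F\in\mathcal F_j}\sum_{i\in F}(y_i)_+,\qquad\operatorname{tail}_j(y)=\min_{|I|=s_j}\sum_{i\notin I}(y_i)_+,$$

$$\psi_j=22N\sum_{i<j}\delta_i+\delta_j+\operatorname{tail}_j,\qquad\psi_{K+1}=22N\sum_{i\le K}\delta_i.$$

Each $\psi_j$ is a minimum of functions $\langle a,y_+\rangle$ with integer coefficients in $[0,22NK]$. Every such function becomes concave on $\mathbb R^N$ when $22NK\|y_-\|_1$ is subtracted. With $q(y)=\frac12\|y-\sigma e\|^2$ and a vector $u\in\Omega$, put

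$$\begin{aligned}\varphi_j(y)&=q(y)+\psi_j(y)\qquad(j\in[K+1]),\\ \varphi_*(w,y)&=9q(y)-\tfrac12+\psi_{K+1}(y)-\langle u,w\rangle,\\ \Phi&=\min\{\varphi_1,\dots,\varphi_{K+1},\varphi_*\}-22NK\|y_-\|_1,\\ \chi_0(y)&=\tfrac18\|y+\sigma e\|^2-22NK\|y_-\|_1.\end{aligned}$$

The functions $\chi_0$ and $\Phi$ have the form required in section 4.1.2.

**Lemma 4.5.** *Property* (L1) *always holds. If the families are rich, then $\Phi$ is a lock with exit set $\{u\}$.*

*Proof.* Each of $\varphi_1,\dots,\varphi_{K+1},\varphi_*$ is at least $q-\frac12-\frac12\|w\|$, and $\frac18\|y+\sigma e\|^2\le q(y)+1$. This gives (L1).

For (L2), let $y\ge0$ be $\varepsilon_0$-stationary for $\chi_0$, with support $I$. The direction $-(y+\sigma e)_I$ is feasible, so $\|(y+\sigma e)_I\|\le4\varepsilon_0$. Hence $\|y\|\le4\varepsilon_0$ and $|I|\le16\varepsilon_0^2N\le s_0$. Richness gives $\psi_1(y)=0$, and so $\Phi(w,y)\le q(y)<1$.

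For (L3), let $(w,y)$ be $\varepsilon_0$-stationary. If $\varphi_*$ is active, then $\|w-u\|\le\varepsilon_0$, as required. Suppose that some $\varphi_j$ is active instead. Then $\|w\|\le\varepsilon_0$. Let $\langle a,y\rangle$ be an active term of $\psi_j$. If $y_i>0$, the feasible direction $-e_i$ gives $y_i-\sigma+a_i\le\varepsilon_0$, so the integer $a_i$ is zero. Thus $\psi_j(y)=0$.

It follows that $\delta_i(y)=0$ for all $i\in[K]$. For $i\le j$ this is immediate. For $i>j$ it follows from richness, because $\operatorname{tail}_j(y)=0$ limits the support of $y$ to $s_j\le s_{i-1}$ indices. Hence $\varphi_{K+1}$ is active.

Choose sets $F_i\in\mathcal F_i$ disjoint from the support of $y$, and let $I$ be the complement of their union. Then $|I|\ge N-K\ell\ge0.9N$. The feasible direction $(\sigma e-y)_I$ keeps $\psi_{K+1}$ at zero, so $\|(y-\sigma e)_I\|\le\varepsilon_0$. Since $y$ vanishes outside $I$, we get $q(y)\le\frac12(\varepsilon_0^2+0.1)$. But then

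$$\varphi_*(w,y)-\varphi_{K+1}(y)=8q(y)-\tfrac12-\langle u,w\rangle<0,$$

a contradiction. ∎

**Lemma 4.6.** *If $y\in\mathbb R^N$ is typical for $\mathcal F_j$ and $\|w\|\le3$, then $\varphi_{j+1},\dots,\varphi_{K+1}$ and $\varphi_*$ are all at least $\varphi_j$ at $(w,y)$.*

*Proof.* Let $t$ be the $s_j$th largest entry of $y_+$. Then $\delta_j(y)\ge t$ and $\operatorname{tail}_j(y)\le Nt$. Hence $\psi_i(y)-\psi_j(y)\ge20Nt$ for all $i>j$. This proves the claim for $\varphi_i$ and gives

$$\varphi_*(w,y)-\varphi_j(y)\ge8q(y)+20Nt-2.$$

If $t\ge\sigma/10$, then $20Nt\ge2$. Otherwise, at least $2N/3$ entries of $y$ are below $\sigma/10$, and $8q(y)\ge4\cdot0.81\cdot\frac23>2$. ∎

**Theorem 4.2** (randomized lower bound). *There are absolute constants $c,C>0$ with the following property. Let $T\ge C$, $n\ge C\log(2nQT)$, and $B=\mathbb R^n_+$. There is a point $x^0\in B$ such that, for every randomized $Q$-method that uses at most*

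$$c\,T\sqrt{\frac n{\log(2nQT)}}$$

*rounds, there is an instance with $f=\frac L2\|\cdot-x^0\|^2$ on which, with probability at least $3/4$, the output is at distance at least $c\sqrt{\Delta/L}$ from every $\varepsilon$-stationary point.*

*Proof.* Work at the normalized scale with $X=\{x:x\ge-103\sqrt M\,e\}$. The scaling of section 4.1.3 turns $X\times\mathbb R^N_+$ into $\mathbb R^n_+$ if $x^0=(103r_0\sqrt M\,e,0)$.

For $k=0,\dots,M-1$, draw families $\mathcal F_{k,1},\dots,\mathcal F_{k,K}$, a uniform $u_k\in\Omega$, and a uniform $\zeta_{k+1}\in\mathcal B(0,1)$, all independently. Build $\Phi_k$ from these families and $u_k$, let $U_k=\{u_k\}$, and define $h$ by (4.3).

In the list (4.3), split each $G_k$ into the pieces corresponding to $\varphi_1,\dots,\varphi_{K+1},\varphi_*$, in this order. The oracle takes the first active piece $\varphi$ in the list and returns the least-norm subgradient of $f-\varphi$. Let $h^{k,j}$ be the minimum of the initial part of the list that ends with the piece of $G_k$ corresponding to $\varphi_j$, and give it the same oracle rule. Wherever $h=h^{k,j}$, the two oracles agree.

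Fix the seed of a method with $MK$ rounds. Consider a *simulated run* in which round $kK+j$, for $j\in[K]$, is answered by the oracle of $h^{k,j}$. A query $(x,y)$ of that round is independent of $\mathcal F_{k,j}$. Moreover, for each $i\ge k$, the pair $(u_i,\zeta_{i+1})$ is independent of $(x,\zeta_1,\dots,\zeta_i)$. The latter also holds for the output, with $i=M-1$.

Consider the event that

1. the families of every stage are rich;
2. for every query $(x,y)$ of every simulated round $kK+j$, the vector $y$ is typical for $\mathcal F_{k,j}$, and $x$ avoids $\Gamma_{i+1,u_i}$ for all $i\ge k$;
3. the $x$-block of the simulated output avoids $\Gamma_{M,u_{M-1}}$.

The queries and the output number at most $\exp(\lambda)$, and $MK\le\exp(\lambda)$. By Lemmas 4.1(b) and 4.4, the event fails with probability at most

$$\exp(\lambda-N)+3N\exp(-4\lambda)+10\exp(2\lambda)\,4^{-m}\le\tfrac14$$

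when $C$ is large.

Assume the event, and consider a query of round $kK+j$. By Lemma 4.2(c), deleting the pieces of the stages after $k$ does not change the minimum at this query. Deleting the pieces of $G_k$ beyond $\varphi_j$ does not change it either. This follows from Lemma 4.6 if $\|x-z_k\|\le3$, and from (4.4) otherwise. Thus $h=h^{k,j}$ at the query.

By induction on the rounds, the true run coincides with the simulated one. By Lemma 4.5, every $\Phi_k$ is a lock. Section 4.1.3 now shows that the output is far from every stationary point of the required accuracy. For every seed, this has probability at least $3/4$ over the instance. Averaging over the seed yields one instance for which it has probability at least $3/4$ over the seed. ∎

*Remark* 4.1 (remaining gaps). Theorems 3.1 and 4.1 match up to a constant factor on $\mathbb R^n$. On $\mathbb R^n_+$ with $Q\ge2n$, our bounds differ by a factor $O(\log(2Q))$ for deterministic methods and $O(\sqrt{\log(2nQT)})$ for randomized ones. For the latter comparison, Algorithm 2 is stopped at twice the bound of Theorem 3.2, so that it succeeds with probability at least $1/2$. We have not closed these two logarithmic gaps.
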